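# Restless Bandits with Average Reward: Arbitrary Tie-Breaking without the Synchronization Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward restless bandits in which the $N$ arms do not communicate. Each arm requests an action, and an arbiter overrides as few requests as the budget allows, breaking ties as it pleases. The Follow-the-Virtual-Advice policy of Hong, Xie, Chen and Wang tolerates such an arbiter, but it needs a synchronization assumption. Later policies remove that assumption by handing the ties to a central planner. We show that neither is needed, even if the arbiter is a fully informed adversary.

When the optimal single-armed policy mixes in time $\tau$, we obtain an optimality gap of at most $3\tau/\sqrt{\beta N}$, where $\beta$ is the smaller of the active and passive fractions. This loss against the LP bound is minimax optimal up to an absolute constant, already under uniformly random tie-breaking. For every weakly communicating aperiodic model, including those whose optimal policy is periodic or multichain, we obtain an $O(\sqrt{\log N/N})$ gap.

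## 1 Introduction

A restless bandit (RB) consists of $N$ two-action Markov decision processes (MDPs), called arms, of which exactly $\alpha N$ must be activated at each step [1]. We consider the long-run average reward per arm, and ask how fast the gap to the optimum can shrink as $N$ grows.

**Prior work and the role of tie-breaking.** Hong, Xie, Chen and Wang [2] introduced Follow-the-Virtual-Advice (FTVA). Each arm simulates a virtual copy of itself under an optimal single-armed policy and asks for the action that the copy takes. If the requests miss the budget, some are reversed. FTVA has an $O(1/\sqrt N)$ gap under the Synchronization Assumption (SA), which says that an arm copying its virtual arm's actions eventually reaches the virtual arm's state.

Algorithm 1 of [2] allows *any* choice of the requests to reverse. So the party enforcing the budget need not know the model, see the states, or want the system to do well. This tolerance is not automatic. Section 3.3 of [2] gives an example in which requests based on the real states, with random tie-breaking, earn almost nothing.

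FTVA can be suboptimal when SA fails [3, 5], and the policies that dispense with SA give up this tolerance. The ID policy [3, 7] protects arms in a fixed order. The policies of [4, 5, 6] and the set-expansion policy of [3] allocate actions using the empirical state distribution. This leaves two questions.

1. Can arms tolerate arbitrary tie-breaking without SA?
2. How much reward does that tolerance cost?

| Paper | Ties broken by | Optimality gap | Condition |
|---|---|---|---|
| [2] | anyone | $O(1/\sqrt N)$ | SA |
| [3] | planner | $O(1/\sqrt N)$ | Mixing |
| [5] | planner | $o(1)$ | Reachability |
| This paper | anyone | $3\tau/\sqrt{\beta N}$ | Mixing |
| This paper | anyone | $O(\sqrt{\log N/N})$ | Reachability |

*Table 1. Mixing is Assumption 1 and Reachability is Assumption 2. Each of SA and Mixing implies Reachability.*

**Our contributions.** We give two policies and a lower bound.

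- *Follow-or-Mirror* converts any mixing single-armed policy into an $N$-armed policy that loses at most $3\tau/\sqrt{\beta N}$ against every arbiter (Theorem 1). All arms run the same rule, which does not depend on $N$. The bound does not depend on the number of states.
- No policy of non-communicating arms improves on this loss by more than an absolute constant in the worst case. On the same instances a planner loses only $O(\sqrt{\tau/(\beta N)})$ (Theorem 2).
- *Tremble-and-Repeat* has an $O(\sqrt{\log N/N})$ gap against every arbiter under Reachability alone (Theorem 3). To our knowledge, no rate has been published under this condition even for a planner.

**Intuitions.** FTVA keeps the whole law of the requests fixed. For the budget, it is enough to fix their conditional means. This leaves room for a gamble. An arm that has been pushed off course resumes acting on its real state with some probability. Otherwise it leans against the requests it would have made, so that the two branches cancel in expectation.

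If the advice is deterministic at some steps, there is no room to lean. In that case we make an overridden arm periodically repeat the action imposed on it. Each override then removes part of the imbalance that caused it, and the arbiter uses up its own opportunities to interfere.

**Other related work.** Virtual arms, their coupling to real arms, and the counting of "bad" arms come from [2]. The idea that some arms follow the ideal policy while the rest compensate appears in [3, 4, 5], where a planner arranges the compensation. Our first policy carries it out within one arm's private randomness. The repetition rule in our second policy is a form of integral control. Request-and-grant architectures are also used to coordinate electrical loads [9]. With a planner, gaps below $1/\sqrt N$ are available under non-degeneracy and local stability [8].

**Paper organization.** Section 2 sets up the problem. Section 3 constructs Follow-or-Mirror, and Section 4 gives its guarantee and the lower bound. Section 5 treats periodic and multichain policies, and Section 6 concludes. Full proofs are in the appendices.

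## 2 Problem Setup

Each arm $i\in[N]$ is an MDP $(\mathbb S,\{0,1\},P,r)$ with $\mathbb S$ finite and rewards normalized to $[0,1]$. Its state and action are $S_i(t)$ and $A_i(t)$. Given the actions, arms move independently. The budget is $\sum_iA_i(t)=\alpha N$ for all $t$, with $\alpha\in(0,1)$ and $\alpha N$ an integer. Put $\beta=\min\{\alpha,1-\alpha\}$.

Under a *request policy*, each step proceeds as follows.

1. Arm $i$ submits $R_i(t)\in\{0,1\}$, using only its own history and private randomness. It may know the model, $N$, $i$ and $t$.
2. Let $\Delta(t)=\sum_iR_i(t)-\alpha N$. The *arbiter* changes $\Delta(t)$ requests from 1 to 0 if $\Delta(t)>0$, and $-\Delta(t)$ requests from 0 to 1 otherwise. These requests are *overridden*. The resulting actions are applied.
3. Each arm observes its own action and next state.

The arbiter may use everything that has happened so far, including the arms' internal states. It cannot see future randomness. The *uniform arbiter* chooses uniformly among the eligible requests.

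Write $\mathcal F_t$ for the full history just before the requests at time $t$ are drawn, and $\mathcal G_t$ for the history just after arbitration. The value of a request policy $\pi$ is

$$V_N^\pi=\inf_{\text{arbiters},\,\boldsymbol S(0)}\ \liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,r(S_i(t),A_i(t)).$$

Let $V_N^*$ be the best average reward attainable by an unrestricted central planner from any initial state. The *optimality gap* of $\pi$ is $V_N^*-V_N^\pi$.

## 3 Follow-or-Mirror: A mean-preserving framework

### 3.1 Single-armed problem

The input is a stationary single-armed policy $\bar\pi$ with transition matrix $Q$, together with a stationary distribution $\mu$ of $Q$. Writing $c(s)=\bar\pi(1|s)$, we require $\mu c=\alpha$. Let $\bar r(s)=\sum_a\bar\pi(a|s)r(s,a)$ and $V_1^{\bar\pi}=\mu\bar r$.

Maximizing $V_1^{\bar\pi}$ over such inputs is the standard linear program (LP) in the variables $y(s,a)=\mu(s)\bar\pi(a|s)$. Its value is at least $V_N^*$ [5, Proposition 1]. For an optimal input, the *conversion loss* $V_1^{\bar\pi}-V_N^\pi$ therefore bounds the optimality gap.

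Set $\delta_0=1$, and for $k\ge1$ set $\delta_k=\max_{s,s'}\|Q^k(s,\cdot)-Q^k(s',\cdot)\|_{\rm TV}$. This sequence is nonincreasing and submultiplicative.

**Assumption 1 (Mixing).** $\tau:=\sum_{k\ge0}\delta_k<\infty$.

This holds exactly when $Q$ is an aperiodic unichain, which is the condition of [3]. If $\delta_k\le1/2$, then $\tau\le2k$.

### 3.2 Constructing the $N$-armed policy

Let $g_k(s)=Q^kc(s)-\alpha$. This is the expected excess request, $k$ steps ahead, of an arm that follows $\bar\pi$ from $s$. Since $\mu Q^kc=\alpha$, we have $|g_k|\le\delta_k$.

An arm has three modes: follow ($\mathsf f$), echo ($\mathsf e$) and mirror ($\mathsf m$). The last two use the parameters

$$\gamma^{\mathsf e}=1,\quad\lambda^{\mathsf e}_k=\min\{1,\delta_k/\beta\},\qquad\gamma^{\mathsf m}=-\beta,\quad\lambda^{\mathsf m}_k=\delta_k.$$

> **Algorithm 1: Follow-or-Mirror (FoM), for one arm with internal state $X$**
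>
> To *restart* in real state $s$, set $X=(\mathsf f,s)$ with probability $\beta/(1+\beta)$, and $X=(\mathsf m,s,0)$ otherwise. Restart at time 0. Then, at each time $t$:
>
> **If $X=(\mathsf f,s)$:** request $R\sim\bar\pi(\cdot|s)$. If the request is granted, move to $(\mathsf f,S(t+1))$. If it is overridden, draw a virtual state $v\sim P(s,R,\cdot)$ and move to $(\mathsf e,v,0)$.
>
> **If $X=(\mathsf d,v,k)$ with $\mathsf d\in\{\mathsf e,\mathsf m\}$:** request 1 with probability $\alpha+\gamma^{\mathsf d}g_k(v)/\lambda_k^{\mathsf d}$. Whatever action is applied, move to $(\mathsf d,v,k+1)$ with probability $\lambda^{\mathsf d}_{k+1}/\lambda^{\mathsf d}_k$. Otherwise restart in $S(t+1)$.

Internal states with $\lambda_k^{\mathsf d}=0$ are never reached. Each request probability in echo or mirror mode either equals $Q^kc(v)$ or lies within $\beta$ of $\alpha$, so it is a valid probability.

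### 3.3 Discussion on the role of the virtual state

An override changes an arm's real state. If the arm reacted at once, its future requests would shift, and the shift would cause overrides of other arms. This feedback can sustain itself.

Echo mode prevents it as FTVA does: in expectation, the arm makes the requests it would have made without the override. Unlike FTVA, the arm does not wait for its real and virtual states to meet. It waits until the virtual state can be forgotten, and then restarts. Mirror mode makes the restart neutral for the budget, whatever the real state is.

## 4 Theoretical results on optimality gap

### 4.1 Bounds on conversion loss and optimality gap

**Theorem 1.** *Under Assumption 1, for every $N$, arbiter, initial state and horizon $T\ge1$, FoM satisfies*

$$V_1^{\bar\pi}-\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,r(S_i(t),A_i(t))\le\frac{3\tau}{\sqrt{\beta N}}+\frac{2\tau}{\beta T}.$$

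*In particular, if the input is optimal, then $V_N^*-V_N^{\rm FoM}\le3\tau/\sqrt{\beta N}$.*

**Proof sketch.** No decision of the arbiter changes an arm's expected future requests. We deduce that simultaneous requests are pairwise independent Bernoulli$(\alpha)$ variables, so at most $\sqrt{\beta N}$ are overridden per step in expectation. A potential function shows that each override costs at most $3\tau/\beta$. See Appendix A.

### 4.2 A matching lower bound

**Theorem 2.** *For every $\alpha\in(0,1)$ and $\tau\ge2$, there is a three-state MDP with an optimal input that has mixing parameter $\tau$ and value $1$, such that the following hold for every $N$ and every initial state.*

*(a) Against the uniform arbiter, every request policy has average reward at most*

$$1-\frac1{1536}\min\Big\{1,\frac{\tau}{\sqrt{\beta N}}\Big\}.$$

*This remains true if the arms share randomness and know the entire system history before the current step.*

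*(b) A planner can earn at least $1-3\sqrt{\tau/(\beta N)}$.*

Theorems 1 and 2(a) identify the minimax conversion loss as $\Theta(\min\{1,\tau/\sqrt{\beta N}\})$, uniformly in all three parameters. Part (b) shows that this is not due to slack in the LP. When $\sqrt{\beta N}\le\tau\ll\beta N$, a planner earns nearly 1, while every request policy loses a constant. The proof is in Appendix B.

## 5 Periodic and multichain policies

**Problem setup.** We now drop Assumption 1 and restrict only the transition graph.

**Assumption 2 (Reachability).** There are $L\ge1$ and $\rho>0$ such that, for every $s\in\mathbb S$ and $s'\in\operatorname{supp}\mu$, some action sequence of length $L$ leads from $s$ to $s'$ with probability at least $\rho$.

Equivalently, the coin-flipping policy induces an aperiodic unichain whose recurrent class contains $\operatorname{supp}\mu$. This is in turn equivalent to the condition of [5] that some policy does so. It holds in every weakly communicating aperiodic MDP.

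SA implies Assumption 2. Indeed, arms in different closed or cyclic classes of the coin-flipping chain can never meet, and neither can an arm in its recurrent class and a virtual arm in a recurrent class of $Q$ outside it. Some assumption is needed, since in periodic MDPs even a planner may fail to approach the LP value [3].

**Labels.** Let $d_0$ be a common multiple of the periods of the recurrent classes of $Q$. Then $Q^{d_0}$ splits $\operatorname{supp}\mu$ into irreducible aperiodic classes $C_1,\dots,C_n$. A virtual arm $(\widehat S,\widehat A)$ that follows $\bar\pi$ from $\widehat S(0)\sim\mu$ has *label* $\ell$ if $\widehat S(0)\in C_\ell$. Define

$$w_\ell(t)=\mathbb P(\widehat A(t)=1\mid\text{label }\ell),$$

which is $d_0$-periodic. Let $\eta$ be the smallest positive number among all the $w_\ell(t)$ and $1-w_\ell(t)$.

For a multiple $d$ of $d_0$, let $\epsilon$ be the largest value of

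$$\big|\mathbb P(\widehat A(t+d)=1\mid\widehat S(t)=s,\widehat A(t)=a)-w_\ell(t)\big|$$

over all $t$, $\ell$ and pairs $(s,a)$ that are possible at time $t$ under label $\ell$. Set

$$\Lambda=\frac{31nd}{\eta},\qquad q=\frac{\beta}{8\Lambda},\qquad J=L\Big\lceil\frac3{\rho q^L}\Big\rceil .$$

As $d$ grows, $J$ grows polynomially, while $\epsilon$ decays exponentially because $Q^{d_0}$ mixes on each $C_\ell$. Fix $d$ so that $J\epsilon\le\eta/4$. None of these constants depends on $N$.

**Our policy.** Let $\sigma=\sqrt{N\ln N}$ and $m_*=\lceil J\sigma\rceil$, and suppose $m_*\le N$. Time follows a fixed calendar.

- An *epoch* has $Jd$ steps. It serves one label and uses $m$ *helpers*, the arms $1,\dots,m$.
- A *cycle* has $n$ epochs, one for each label, all with the same $m$.
- A *sweep* has $N$ cycles, indexed by $z=0,\dots,N-1$, with $m=m_z:=\max\{m_*,\lceil2^{-z}N\rceil\}$. Sweeps repeat forever.

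> **Algorithm 2: Tremble-and-Repeat (TaR), for arm $i$**
>
> **Virtual arm (as in FTVA).** Draw $\widehat S_i(0)\sim\mu$, and at each step draw $\widehat A_i\sim\bar\pi(\cdot|\widehat S_i)$. If $(S_i,A_i)=(\widehat S_i,\widehat A_i)$, copy the next real state. Otherwise draw the next virtual state independently from $P(\widehat S_i,\widehat A_i,\cdot)$.
>
> **At the start of an epoch serving $\ell$.** Empty a table with positions $0,\dots,d-1$. A helper fills each position $j$ with $\mathbf 1\{w_\ell(j)=1\}$. A non-helper with label $\ell$ and $S_i\ne\widehat S_i$ starts *trembling*. It stops when it is overridden, when $S_i=\widehat S_i$, or when the epoch ends.
>
> **Request at time $t$.** If position $t\bmod d$ is filled, request its entry. Otherwise request $\widehat A_i(t)$, inverted with probability $q$ if trembling.
>
> **After an override.** Write the imposed action into position $t\bmod d$.

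**Conversion loss and optimality gap.**

**Theorem 3.** *Under Assumption 2, for every $N\ge2$ with $m_*\le N$,*

$$V_1^{\bar\pi}-V_N^{\rm TaR}\le\frac{5\Lambda(m_*+3)+12nJd}{N}=O\Big(\sqrt{\frac{\log N}{N}}\Big).$$

*If the input is optimal, the same bound holds for $V_N^*-V_N^{\rm TaR}$.*

**Proof sketch.** Trembling synchronizes an arm within an epoch with good probability, but it biases the requests. Repetition cancels this bias geometrically, so the number of overrides in an epoch is $O(dm/\eta)$, with no factor of $J$. The cancellation could fail in one way: the arbiter could reverse a tremble at a step where the advice is deterministic. The helpers tilt the bias in the opposite direction, so that only noise gives the arbiter this opportunity. See Appendix C.

## 6 Conclusion

Non-communicating arms can approach the LP value without SA, whoever breaks the ties. For mixing policies, the minimax loss is $\Theta(\min\{1,\tau/\sqrt{\beta N}\})$. The instances of Theorem 2 satisfy Assumption 2, so taking $\tau$ to be a large constant shows that the rate in Theorem 3 is optimal up to $\sqrt{\log N}$. We do not know whether that factor can be removed, and we have not optimized the constant in Theorem 3, which can be very large.

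## References

[1] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[2] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. NeurIPS 2023. arXiv:2306.00196.

[3] Y. Hong, Q. Xie, Y. Chen, W. Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.

[4] C. Yan. An optimal-control approach to infinite-horizon restless bandits: achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.

[5] D. Goldsztajn, K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.

[6] N. Gast, D. Narasimha. Model predictive control is almost optimal for restless bandits. COLT 2025. arXiv:2410.06307.

[7] X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

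[8] Y. Hong, Q. Xie, Y. Chen, W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

[9] M. Almassalkhi, J. Frolik, P. Hines. Packetized energy management: asynchronous and anonymous coordination of thermostatically controlled loads. American Control Conference, 2017.

## Appendix A: Proof of Theorem 1

We first bound the number of overrides, and then the cost of each.

**Lemma 1 (Number of overrides).** *Under FoM and any arbiter, $\mathbb E\,\Delta(t)^2=N\alpha(1-\alpha)$ for all $t$.*

*Proof.* For $j\ge0$, define

$$\phi_j(\mathsf f,s)=g_j(s),\qquad\phi_j(\mathsf d,v,k)=\gamma^{\mathsf d}g_{k+j}(v)/\lambda_k^{\mathsf d}.$$

Given $\mathcal F_t$, the requests are independent with means $\alpha+\phi_0(X_i(t))$. After a restart in any state $s$, the mean of $\phi_j$ is

$$\frac{\beta}{1+\beta}g_j(s)-\frac1{1+\beta}\beta g_j(s)=0.\tag{1}$$

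We compute $\mathbb E[\phi_j(X_i(t+1))\mid\mathcal G_t]$ in two cases.

- If $X_i(t)=(\mathsf d,v,k)$, then by (1) it equals $\gamma^{\mathsf d}g_{k+1+j}(v)/\lambda_k^{\mathsf d}=\phi_{j+1}(X_i(t))$. This includes the case $\lambda^{\mathsf d}_{k+1}=0$, in which $g_{k+1+j}=0$.
- If $X_i(t)=(\mathsf f,s)$, it equals $\sum_{s'}P(s,R_i(t),s')g_j(s')$, whether or not the request was overridden. Its average over $R_i(t)$ is $g_{j+1}(s)=\phi_{j+1}(X_i(t))$.

In both cases the conditional mean depends only on $(X_i(t),R_i(t))$. The next internal states are independent given $\mathcal G_t$, and the requests are independent given $\mathcal F_t$. Hence, for every $I\subseteq[N]$,

$$\mathbb E\Big[\prod_{i\in I}\phi_j(X_i(t+1))\Bigm|\mathcal F_t\Big]=\prod_{i\in I}\phi_{j+1}(X_i(t)).$$

Iterate back to time 0, when the arms restart independently. For nonempty $I$, (1) gives

$$\mathbb E\prod_{i\in I}(R_i(t)-\alpha)=\mathbb E\prod_{i\in I}\phi_t(X_i(0))=0.$$

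The cases $|I|=1$ and $|I|=2$ prove the lemma. ∎

Let $h$ be $\sum_{k\ge0}(Q^k\bar r-V_1^{\bar\pi})$, shifted to have minimum zero. Then $0\le h\le\tau$ and $V_1^{\bar\pi}+h=\bar r+Qh$.

Let $u(X)$ be the expected number of steps from $X$ until follow mode. It does not depend on the arbiter. A mirror spell has mean length $\tau$, and a restart is followed by $1/\beta$ mirror spells on average before follow mode. So $u$ has mean $\tau/\beta$ after a restart. An echo spell has mean length $\sum_k\lambda_k^{\mathsf e}\le\tau/\beta$, so $u(\mathsf e,v,0)\le2\tau/\beta$.

Define $\Psi(\mathsf f,s)=h(s)$, and $\Psi=-u$ in the other two modes.

**Lemma 2 (Cost of an override).** *For each arm,*

$$\mathbb E\big[r(S(t),A(t))+\Psi(X(t+1))\mid\mathcal F_t\big]\ge V_1^{\bar\pi}+\Psi(X(t))-\frac{3\tau}{\beta}\,\mathbb P(A(t)\ne R(t)\mid\mathcal F_t).$$

*Proof.* In echo or mirror mode, $u$ decreases by 1 in expectation. Since $\Psi\ge-u$ and $r\ge0$, the left side is at least $1+\Psi(X(t))\ge V_1^{\bar\pi}+\Psi(X(t))$.

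In state $(\mathsf f,s)$, put $G(a)=r(s,a)+\sum_{s'}P(s,a,s')h(s')$. Then $G(a)\le1+\tau\le\tau/\beta$. Given $\mathcal G_t$, the mean of the reward plus the next potential equals $G(R(t))$ if the request is granted. If it is overridden, the mean is at least $-2\tau/\beta\ge G(R(t))-3\tau/\beta$. Finally, $\mathbb E[G(R(t))\mid\mathcal F_t]=V_1^{\bar\pi}+h(s)$. ∎

*Proof of Theorem 1.* Sum Lemma 2 over all arms and all $t<T$. By Lemma 1, the expected number of overrides per step is $\mathbb E|\Delta(t)|\le\sqrt{\beta N}$. The potential telescopes, and $\mathbb E\Psi(X(T))-\mathbb E\Psi(X(0))\le\tau+\tau/\beta\le2\tau/\beta$. Divide by $NT$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The instance

By exchanging the names of the actions, assume $\alpha=\beta\le1/2$. Write $K=\alpha N$. There are two *working* states, 0 and 1, and one *broken* state.

- In working state $s$, action $s$ earns 1, and the next state is Bernoulli$(\alpha)$. The other action is an *error*: it earns 0 and breaks the arm.
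- A broken arm earns 0. Under action 1, with probability $1/\tau$, it moves to a Bernoulli$(\alpha)$ working state. Otherwise it stays broken.

Let $\bar\pi$ avoid errors and activate broken arms, and let $\mu$ be Bernoulli$(\alpha)$. This input has value 1, so it is optimal. It has $\delta_k=(1-1/\tau)^k$, and these sum to $\tau$.

### B.2 Request policies

**Lemma 3.** *Under the uniform arbiter, at any time $t\ge1$, the expected number of errors given that at least $N/2$ arms are working is at least $\sqrt K/384$.*

*Proof.* Condition on the past, the policy's randomness, and the set of working arms. The working states are then i.i.d. Bernoulli$(\alpha)$, and each request is a function of the arm's own state. Call a working arm *truthful* if that function is the identity.

Fix a working arm, and let $O$ be the sum of the other requests. It is independent of this arm's state. If the arm requests $b$, it is activated with probability $p_b$, where

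$$p_0=\mathbb E\frac{(K-O)^+}{N-O}\le\mathbb P(O<K)\le1-\mathbb E\frac{(O+1-K)^+}{O+1}=p_1 .$$

An untruthful arm requests $b_0\ge b_1$ in states 0 and 1. It errs with probability $(1-\alpha)p_{b_0}+\alpha(1-p_{b_1})\ge\alpha$. If there are at least $N/4$ such arms, the expected number of errors is at least $K/4$, which suffices.

Otherwise at least $N/4$ arms are truthful. Using $x/(K+x)\ge\min\{x,K\}/(2K)$, each of them errs with probability

$$(1-\alpha)p_0+\alpha(1-p_1)\ge\frac1{2N}\,\mathbb E\min\big\{K,\max\{1,|O-K|\}\big\}.\tag{2}$$

We claim that the expectation in (2) is at least $\sqrt K/48$. This is clear if $K<576$. If $K\ge576$, then $O$ has an independent binomial summand of variance $v\ge K/16$. By Fourier inversion, every atom of $O$ has mass at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\theta^2/\pi^2}\,d\theta\le v^{-1/2}\le4/\sqrt K.$$

At most $\sqrt K/8$ integers lie within $\sqrt K/24$ of $K$. So $|O-K|>\sqrt K/24$ with probability at least $1/2$, which proves the claim. Summing (2) over the truthful arms finishes the proof. ∎

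*Proof of Theorem 2(a).* Let $b$, $e$ and $p$ be the expected fractions of arms that are broken, that err, and that are broken and activated, each averaged over $t<T$. Up to $o(1)$ as $T\to\infty$,

$$p=\tau e,\qquad\alpha\ge p+\alpha(1-b)-e,\qquad e\ge\frac{\sqrt K}{384N}(1-2b).$$

The first relation balances breakage and repair. The second is the budget, since an arm in state 1 is activated unless it errs. The third follows from Lemma 3 and Markov's inequality.

The first two give $\alpha b\ge(\tau-1)e\ge\tau e/2$. Hence $b\ge\tau(1-2b)/(768\sqrt K)$, and so $b\ge\min\{1/4,\tau/(1536\sqrt K)\}$, again up to $o(1)$. The average reward is at most $1-b$. ∎

### B.3 The planner

*Proof of Theorem 2(b).* At a time $t\ge1$, let $B$ arms be broken, and let $\alpha(N-B)+Y$ arms be in state 1. Given $B$, we have $\mathbb EY=0$ and $\mathbb EY^2\le K$.

Serving the arms in state 1 would leave $\alpha B-Y$ activations. The planner activates $\Pi$ broken arms, where $\Pi$ is the point of $[0,B]$ nearest to $\alpha B-Y$. It then meets the budget with

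$$D=|\alpha B-Y-\Pi|\le(|Y|-\alpha B)^+$$

errors. Thus $D^2\le Y^2$, $\alpha BD\le Y^2/4$ and $\Pi\ge\alpha B-Y-D$.

If $Z\le B$ arms are repaired, the next count $B'=B-Z+D$ satisfies $B'^2\le B^2-BZ+2BD+D^2$. Since $Z$ has conditional mean $\Pi/\tau$,

$$\mathbb E[B'^2-B^2\mid B]\le-\frac{\alpha B^2}{\tau}+3B\,\mathbb E[D\mid B]+K\le-\frac{\alpha B^2}{\tau}+2N.$$

The long-run average of $\mathbb EB/N$ is therefore at most $\sqrt{2\tau/K}$. Also $\mathbb ED/N\le1/\sqrt K$. The total loss is at most $3\sqrt{\tau/K}$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Overview and concentration

An arm is *synchronized* if $S_i=\widehat S_i$, and *bad* if $(S_i,A_i)\ne(\widehat S_i,\widehat A_i)$. It is *touched* in an epoch if it is a helper or is overridden during that epoch. A synchronized arm that is untouched in an epoch follows its virtual arm exactly for the rest of the epoch.

We first list some high-probability estimates. Given these, a deterministic argument bounds the number of touched arms, and then the number of bad arms.

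Given $\mathcal G_t$, the next virtual states are independent with laws $P(\widehat S_i,\widehat A_i,\cdot)$, whether they are copied or drawn afresh. By induction, given $\mathcal G_t$, the future virtual trajectories are independent $\bar\pi$-chains, whatever the arbiter does. Unconditionally they are i.i.d. and stationary. This is the argument of [2, Lemma 1].

Fix an epoch serving $\ell$ with $m$ helpers, and fix a position $j$. Let $t_0<\dots<t_{J-1}$ be the times in the epoch congruent to $j$ modulo $d$. We use the following notation.

- $w=w_\ell(j)$, and $w_i$ is the corresponding number for the label of arm $i$.
- $\mathcal P_k$ is the set of arms whose position $j$ is filled when they request at $t_k$. Their entries are $f_i$.
- $\mathcal T_k$ is the set of arms trembling at $t_k$. Their Bernoulli$(q)$ inversion coins are $\xi_i$.

The sets $\mathcal T_k$ decrease, $\mathcal T_k\cap\mathcal P_k=\emptyset$, and $\mathcal P_0=[m]$.

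Call a sweep *regular* if, for each of its epochs and all $j$ and $k$, the following hold, with variables evaluated at $t_k$:

$$\Big|\sum_i(\widehat A_i-\alpha)\Big|\le\sigma,\qquad\Big|\sum_{\mathcal T_k}(\xi_i-q)(1-2\widehat A_i)\Big|\le\sigma,\qquad\Big|\sum_{i\le m}(w_i-\alpha)\Big|\le\sigma,\tag{3}$$

$$\Big|\sum_{\mathcal P_k}(\widehat A_i-w_i)\Big|\le\sigma+\epsilon|\mathcal P_k|,\qquad\Big|\sum_{\mathcal T_{k-1}}(\widehat A_i-w)\Big|\le\sigma+\epsilon|\mathcal T_{k-1}|.\tag{4}$$

The last inequality is required only for $k\ge1$. We also require the following of each epoch.

**(R)** Let $\mathcal U$ be the set of arms that start trembling in this epoch and were unsynchronized at the start of its cycle. At most $|\mathcal U|/8+\sigma$ of them reach the next epoch without being overridden or synchronizing.

**Lemma 4.** *Each sweep is regular with probability at least $1-12nJd/N$.*

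*Proof.* By Hoeffding's inequality, a sum of at most $N$ independent variables, each with a range of length one, deviates from its mean by more than $\sigma$ with probability at most $2/N^2$.

This applies directly to the first and third sums in (3). For the second, condition on everything before the coins are drawn. For (4) with $k=0$, condition on the labels. For (4) with $k\ge1$, condition on $\mathcal G_{t_{k-1}}$. This determines $\mathcal P_k$ and $\mathcal T_{k-1}$, and leaves the $\widehat A_i(t_k)$ independent with means within $\epsilon$ of $w_i$.

For (R), condition on the history at the start of the epoch, and drive each arm by its own independent random tape. Consider the trajectory that a tape would produce if the arm were never overridden. These trajectories are independent across arms. Each agrees with the actual trajectory until that arm's first override.

Until synchronization, such a trajectory also agrees with a process that trembles forever and always draws real and virtual transitions independently. In that process, condition on the next $L$ virtual steps, which end in $\operatorname{supp}\mu$. The coins produce any prescribed action sequence with probability at least $q^L$. By Assumption 2, the two states then meet within $L$ steps with probability at least $\rho q^L$.

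The probability of no meeting in the epoch is thus at most $(1-\rho q^L)^{J/L}\le e^{-3}<1/8$. Hoeffding's inequality now applies to (R) as well.

There are at most six conditions per step, and a sweep has $NnJd$ steps. A union bound completes the proof. ∎

### C.2 Overrides in one epoch

**Lemma 5.** *In a regular sweep, if at most $8\Lambda m$ arms start trembling in an epoch with $m$ helpers, then at most $31dm/\eta$ arms are touched in that epoch.*

*Proof.* Let $M$ be the number of arms that start trembling, so that $qM\le\beta m\le m/2$. Fix a position $j$. Write $\Delta_k=\Delta(t_k)$ and $H=\sum_{k<J}|\Delta_k|$. It suffices to prove $H\le30m/\eta$, because there are $d$ positions and $m$ helpers.

*Step 1: bias and noise.* The request rule gives

$$\Delta_k=\sum_i(\widehat A_i-\alpha)+\sum_{\mathcal P_k}(f_i-\widehat A_i)+\sum_{\mathcal T_k}\xi_i(1-2\widehat A_i).$$

Write $\Delta_k=x_k+e_k$, where

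$$x_k=\sum_{\mathcal P_k}(f_i-w_i)+q(1-2w)|\mathcal T_k|,$$

$$e_k=\sum_i(\widehat A_i-\alpha)-\sum_{\mathcal P_k}(\widehat A_i-w_i)+\sum_{\mathcal T_k}(\xi_i-q)(1-2\widehat A_i)-2q\sum_{\mathcal T_k}(\widehat A_i-w).$$

Since $|\mathcal P_k|\le m+H$, the estimates (3) and (4) give

$$|e_k|\le\bar e+y_k,\qquad\bar e:=4\sigma+\epsilon(2m+H),$$

where $y_0=2qM$ and $y_k=2q|\mathcal T_{k-1}\setminus\mathcal T_k|$ for $k\ge1$. If $w\in\{0,1\}$, the last sum in $e_k$ is identically zero, and we take all $y_k=0$ instead. In either case, $\sum_ky_k\le2m$ and $|x_0|\le3m/2$.

*Step 2: overrides reduce the bias.* Suppose $\Delta_k>0$. Overriding an arm in $\mathcal P_k$ changes its entry from 1 to 0, which lowers the first sum in $x_k$ by 1. Overriding any other arm adds the term $-w_i$ to that sum.

We have $w_i\ge\eta$ unless $w_i=0$. If $w_i=0$, the arm's virtual action was 0, so its request was a tremble, and therefore $w=0$. The case $\Delta_k<0$ is symmetric. Consequently,

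$$x_{k+1}=x_k-\kappa_k\Delta_k+v_k=(1-\kappa_k)x_k-\kappa_ke_k+v_k,\tag{5}$$

where $\kappa_k\in[0,1]$ and $v_k=q(1-2w)(|\mathcal T_{k+1}|-|\mathcal T_k|)$. Note that $\sum_k|v_k|\le m/2$.

Taking $\kappa_k=1$ when $\Delta_k=0$, we have $\kappa_k\ge\eta$ except possibly in two cases: $w=1$ with $\Delta_k<0$, and $w=0$ with $\Delta_k>0$.

*Step 3: the exceptional cases.* Suppose $w=1$. The helpers begin with entry 1, so (3) gives

$$x_0\ge(1-\alpha)m-\sigma-qM\ge-\bar e.$$

Here $v_k\ge0$ and $|e_k|\le\bar e$. By (5) and induction, $x_k\ge-\bar e$ for all $k$. If $\Delta_k<0$, then also $x_k<-e_k\le\bar e$, and (5) yields $|x_{k+1}|\le\bar e+|v_k|$.

If $w=0$, the helpers begin with entry 0, so $x_0\le-\alpha m+\sigma+qM\le\bar e$. The same argument applies with the signs reversed.

*Step 4: summation.* In every case,

$$|x_{k+1}|\le(1-\eta)|x_k|+\bar e+y_k+|v_k|.$$

Hence $\sum_{k<J}|x_k|\le(4m+J\bar e)/\eta$, and so $H\le(6m+2J\bar e)/\eta$. Since $J\sigma\le m$ and $J\epsilon\le\eta/4$, we have $J\bar e\le4m+\eta(2m+H)/4$. Therefore $H\le14m/\eta+m+H/2$, which gives $H\le30m/\eta$. ∎

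### C.3 Bad arms and the proof of Theorem 3

**Lemma 6.** *In a regular sweep, at most $5\Lambda m_z$ arms are bad at any step of cycle $z$.*

*Proof.* Let $U_z$ be the number of unsynchronized arms at the start of cycle $z$. We show by induction that $U_z\le4\Lambda m_z$. This holds for $z=0$ because $m_0=N$.

Assume it for $z$, and write $m=m_z$. Every arm that is unsynchronized or bad during the cycle is among the initial $U_z$, or is touched in the current or an earlier epoch of the cycle.

Apply Lemma 5 to the $n$ epochs in order. Each touches at most $\Lambda m/n$ arms, so each starts with at most $U_z+\Lambda m\le5\Lambda m$ trembling arms, as Lemma 5 requires. The same count bounds the number of bad arms.

An arm that is untouched throughout the cycle and unsynchronized at its end was unsynchronized throughout. It is therefore counted by (R) in the epoch serving its label. The sets $\mathcal U$ of the $n$ epochs are disjoint subsets of the initial $U_z$ arms. Using $\sigma\le m$ and $n\le\Lambda/2$, we get

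$$U_{z+1}\le\Lambda m+U_z/8+n\sigma\le2\Lambda m.$$

Since $m_{z+1}\ge m/2$, the induction is complete. ∎

*Proof of Theorem 3.* We have $m_z\le m_*+1+2^{-z}N$, so the average of $m_z$ over a sweep is at most $m_*+3$. By Lemmas 4 and 6, the expected number of bad arms, averaged over any sweep, is at most $5\Lambda(m_*+3)+12nJd$. This holds for every arbiter and initial state.

Each virtual arm has expected reward $V_1^{\bar\pi}$ at every step, and

$$r(S_i,A_i)\ge r(\widehat S_i,\widehat A_i)-\mathbf 1\{\text{arm }i\text{ is bad}\}.$$

Averaging over arms and sweeps proves the theorem. ∎
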